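\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tp}{^{\otimes p}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Sampling from Tensor Powers in Turnstile Streams\\ Takes Stretched-Exponential Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scores of order-$p$ linear self-attention form the vector $A\tp x$, where $A\in\R^{n\times d}$ holds the tokens and $x\in\R^{d^p}$ holds the weights. We determine how the space needed to draw an $\ell_2$ sample from this vector grows with $p$, when both $A$ and $x$ are updated in a turnstile stream. For fixed $d\ge2$, tall $A$ and constant total variation error, the answer is $\exp(\Theta(p^{(d-1)/(d+1)}))$ bits, up to a factor polylogarithmic in $n$ and in the size of the entries. More generally, for every $n\ge d$ the exponent is $\Theta(n\ln(1+p^{(d-1)/(d+1)}/n))$. The algorithm is a linear sketch and assumes nothing about $A$ or $x$. The lower bound holds for all one-pass algorithms. By contrast, estimating $\|A\tp x\|_2$ takes space polynomial in $p$. Over the complex numbers, our proofs show that $\exp(\Theta(\sqrt p))$ classical bits are necessary and sufficient to describe a $p$-qubit state to a receiver who applies the same measurement to every qubit.
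\end{abstract}

\section{Introduction}

An attention layer assigns a score to every pair of tokens, and higher-order attention assigns a score to every $p$-tuple \cite{SHT23,AS24}. If the $n$ tokens are the rows of $A\in\R^{n\times d}$ and the weights form a tensor $x\in\R^{d^p}$, then the scores are the $n^p$ entries of $y=A\tp x$. Song, Xie and Zhou \cite{SXZ25} proposed to find important scores by sampling, while tokens and weights change in a data stream.

For $p=1$ they gave an $\ell_2$ sampler with $d\poly(1/\epsilon,\log n)$ bits, and showed that $\Omega(d)$ bits are needed. They also introduced the problem for general $p$. For a square matrix of side $d$ they stated a lower bound of $\Omega(d)$ bits, which does not grow with $p$. The obvious algorithm stores all $d^p$ weights. This leaves the following question:
\begin{center}
{\it How much of the weight tensor must a sampler remember, as the order $p$ grows?}
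\end{center}

\paragraph{Tensor power samplers.}
For $y\ne0$, let $\mu_y$ be the distribution with $\mu_y(i)=|y_i|^2/\|y\|_2^2$.

\begin{definition}[Tensor power sampler]\label{def:sampler}
Let $n\ge d\ge2$. A turnstile stream increases and decreases the entries of $A\in\Z^{n\times d}$ and $x\in\Z^{d^p}$ in any order, keeping them in $[-W,W]$. A $\delta$-sampler reads the stream once. Whenever $y=A\tp x\neq0$, its output is within total variation distance $\delta$ of $\mu_y$. Its space is the number of bits that it retains from one update to the next.
\end{definition}

Two simple cases point in opposite directions. With $p$ different factors $A_1\otimes\cdots\otimes A_p$, the space is exponential in $p$. Indeed, the first $p-1$ factors can select any of $d^{p-1}$ fibers of $x$, and the sample can reveal a bit stored in that fiber. With one square factor of fixed size, the space is polynomial in $p$, because $A\tp$ involves at most $(p+1)^{d^2}$ monomials in the entries of $A$. The regime of interest for attention is one tall factor, and there the answer lies strictly in between. Put
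\[
m=p^{\frac{d-1}{d+1}},\qquad \kappa=n\ln\Big(1+\frac mn\Big).
\]
We prove the following.
\begin{itemize}
\item There is a $\delta$-sampler with $(e^{\kappa}/\delta)^{\poly(d)}\polylog(nW)$ bits of space (see Theorem~\ref{thm:upper}).
\item Every $\frac13$-sampler needs $c\,e^{c\kappa/d}$ bits, for an absolute constant $c>0$ (see Theorem~\ref{thm:lower}). Hence for fixed $d$, and up to the factor $\polylog(nW)$, the space complexity is
\begin{enumerate}
\item $\exp(\Theta(p^{(d-1)/(d+1)}))$ for all $n\ge m$, which is $\exp(\Theta(p^{1/3}))$ for two columns;
\item $\exp(\Theta(n\ln(2m/n)))$ for $d\le n\le m$.
\end{enumerate}
\item For fixed $d$, estimating $\|y\|_2$ in one pass and sampling in two passes both take space polynomial in $p$ (see Theorem~\ref{thm:easy}). So one-pass sampling is superpolynomially harder than norm estimation, although the two have the same cost up to logarithms for an ordinary streamed vector.
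\item Over $\mathbb C$, the exponent $(d-1)/(d+1)$ becomes $(d-1)/d$ (see Theorem~\ref{thm:complex}).
\end{itemize}

\paragraph{Where the exponent comes from.}
After a change of basis, the rows of $A$ describe a probability measure on the sphere $S^{d-1}$. At resolution $\epsilon$ there are about $\exp(\epsilon^{-(d-1)})$ such measures, and we keep a sketch of $x$ for each of them. The true matrix differs from the nearest one by $\epsilon$ in each of its $p$ factors, so we also sketch the terms of a Taylor expansion. A direct expansion needs degree $p\epsilon$. We show that a $d\times d$ correction cancels the first-order effect and reduces the degree to $p\epsilon^2$. Solving $\epsilon^{-(d-1)}=p\epsilon^2$ gives $m$. A multiscale expansion avoids a further factor $\log p$ in the exponent.

\paragraph{Hardness of sampling.}
For the lower bound we build $e^{\Omega(m)}$ matrices, each a stack of orthogonal matrices. Typical rows of their tensor powers are almost orthogonal to each other. A sample from any one of these powers is correlated with $x$ along the sampled row. When $x$ is Gaussian, a short memory state cannot be correlated with it along so many almost orthogonal directions.

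\section{Related Work}

\paragraph{On sampling.}
Turnstile $\ell_2$ samplers were developed in \cite{MW10,AKO11,JST11,JW21}; see \cite{WZ26} for recent progress. They apply when $y$ is a linear function of the stream. Mahabadi, Razenshteyn, Woodruff and Zhou \cite{MRWZ20} sample a noisy row of $AP$ for a matrix $P$ given after the stream, and we use their method as a subroutine. The closest work is \cite{SXZ25}. For fixed $d$ and tall $A$, we know of no earlier upper bound that is subexponential in $p$, and no earlier lower bound that is superpolynomial in $p$. Space bounds for streaming softmax attention, such as \cite{CFI+26}, concern the different task of approximating the output of the layer.

\paragraph{On tensor sketching.}
TensorSketch \cite{Pagh13} and its successors \cite{AKK+20} compress tensors while preserving norms, the latter with polynomial dependence on the order. Our lower bound shows that no such dependence is possible if one must later sample in coordinates determined by $A$. It is classical that tensor powers of $d\times d$ matrices span a space of dimension polynomial in $p$. This fact is used in \cite{CYH15} to compress parallel copies of a quantum gate. Theorem~\ref{thm:approx} is an approximate counterpart for tall matrices.

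\paragraph{On simulating quantum measurements.}
If $A$ has orthonormal columns, then $\mu_y$ is the outcome distribution when each site of the state $x$ undergoes the same generalized measurement. Montanaro \cite{Mon19} proved that simulating an arbitrary measurement on $p$ qubits takes $\Omega(2^p)$ bits of communication. Kretschmer et al.\ \cite{KGD+25} proved nearly the same one-way bound for Clifford measurements, and also treated products of single-qubit Clifford gates. Our lower bound follows their plan of choosing a random state, scoring the output, and bounding the best score over all messages. What is new is a hard family in which all $p$ factors are equal.

\paragraph{On approximation.}
The adaptive dyadic partition in Lemma~\ref{lem:template} is the method of Birman and Solomjak \cite{BS67}. Balancing metric entropy against $p\epsilon^2$ is familiar from density estimation \cite{YB99}. The cancellation in Lemma~\ref{lem:cancel} resembles the one by which Fujiwara and Imai \cite{FI08} bound the precision of estimating a quantum channel from parallel uses.

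\paragraph{Organization.}
Section~\ref{sec:prelim} collects notation and standard tools. Section~\ref{sec:approx} approximates tensor powers by a small linear space. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:complex} treats complex inputs.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $Y_i$ for the $i$-th row of $Y$, and $\TV$ for total variation distance. In Sections~\ref{sec:prelim} to~\ref{sec:upper}, $O(\cdot)$ may hide factors polynomial in $d$, and nothing else. Let $D=d-1$, so that $m=p^{D/(D+2)}$. Since $n\ln(1+m/n)$ increases with $n$,
\begin{equation}\label{eq:kappa}
p^{D/2}=m\cdot m^{D/2},\qquad \min\{n,m\}\ln2\le\kappa\le m,\qquad p+1\le(1+m)^3\le e^{3\kappa}.
\end{equation}
We use two elementary perturbation bounds:
\begin{equation}\label{eq:perturb}
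\TV(\mu_y,\mu_{y'})\le\frac{2\|y-y'\|}{\|y\|},\qquad
\|P\tp-Q\tp\|\le p\,\|P-Q\|\max\{\|P\|,\|Q\|\}^{p-1}.
\end{equation}
The first follows by normalizing both vectors and applying Cauchy--Schwarz. The second follows by changing one factor at a time.

\paragraph{A curve through the sphere.}
Fix a surjection $\gamma:[0,1]\to S^{D}$ with
\begin{equation}\label{eq:curve}
\|\gamma(s)-\gamma(t)\|\le8\pi\sqrt D\,|s-t|^{1/D}.
\end{equation}
To obtain one, take the Hilbert curve onto $[0,1]^D$, which maps consecutive dyadic intervals of length $2^{-kD}$ to adjacent cubes of side $2^{-k}$. Then apply spherical coordinates, which give a $2\pi$-Lipschitz map of the cube onto the sphere.

\paragraph{Row sampling.}
The next lemma is precision sampling \cite{AKO11,JST11}, applied to rows as in \cite{MRWZ20}. We include a proof of the form that we need.

\begin{lemma}[Row sampler]\label{lem:row}
For all $N\ge2$ and $\eta\in(0,1/2)$ there is a random integer matrix $\Phi$ with $N$ columns, whose number of rows, seed length and entry length are $\poly(d,\log N,1/\eta)$, with the following property. Let $Y\ne0$ be a real matrix with $N$ rows and at most $d$ columns. From $\Phi Y$ one can compute an index $i$ and a unit vector $v$. They can be coupled with an index $i^*$ of law $\Pr[i^*=j]=\|Y_j\|^2/\|Y\|_F^2$ so that, with probability $1-\eta$,
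\[
i=i^*\qquad\text{and}\qquad\big\|v-Y_i/\|Y_i\|\big\|\le\eta.
\]
\end{lemma}
\begin{proof}
It suffices to achieve error $O(\eta)$ for small $\eta$. Let $F=\|Y\|_F^2$. An AMS sketch \cite{AMS99} gives $\widehat F\in[F,2F]$ with probability $1-\eta$; fix such a value. Let $H$ be the least power of two above $N/\eta^2$.

One trial draws pairwise independent uniform $t_1,\dots,t_N\in[H]$ and sets $Z_i=\lceil H/\sqrt{t_i}\rceil Y_i/\sqrt H$. Then $\|Z_i\|=(1\pm\eta)\sqrt{H/t_i}\,\|Y_i\|$ and $\E\|Z\|_F^2=O(F\log H)$. CountSketch \cite{CCF04} estimates all entries of a vector to within $\epsilon$ times its norm, with failure probability $\beta$, from $O(\epsilon^{-2}\log(N/\beta))$ counters. Apply it to the columns of $\sqrt HZ$. By Markov's inequality, $\poly(d,\log N,1/\eta)$ counters give $\|\widehat Z_i-Z_i\|\le\eta\sqrt F$ for all $i$, except with probability $\eta^2$. The trial returns the first $i$ with $\|\widehat Z_i\|^2\ge\widehat F/\eta$, if there is one, and $v=\widehat Z_i/\|\widehat Z_i\|$.

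Put $\alpha_i=\eta\|Y_i\|^2/\widehat F$, so that $\sum_i\alpha_i\in[\eta/2,\eta]$. If the estimates are accurate, the test on $i$ agrees with the test $t_i\le H\alpha_i$ unless $t_i=(1\pm O(\eta))H\alpha_i$. Some $t_i$ lies in this range with probability $O(\eta^2)+N/H=O(\eta^2)$. Two indices both satisfy $t_i\le H\alpha_i$ with probability at most $\eta^2$. So outside an event of probability $O(\eta^2)$, the trial returns $i$ exactly when $t_i\le H\alpha_i$, and $v$ has error $O(\eta)$. Also $\Pr[t_i\le H\alpha_i]=\alpha_i\pm1/H$. The first answer among $O(\eta^{-1}\log(1/\eta))$ independent trials therefore has the required law up to error $O(\eta)$.
\end{proof}

\section{Approximating Tensor Powers}\label{sec:approx}

In this section we show that the tensor powers of suitably normalized tall matrices all lie near one linear space of small dimension. Let $M=2^J$.

\begin{definition}[Sorted matrix]
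A matrix $V\in\R^{M\times d}$ is sorted if $\|V\|^2\le1+1/p$ and its rows are $V_\omega=\sqrt{r/M}\,\gamma(t_\omega)$, where $r\in[d]$ and the sequence $0\le t_1\le\dots\le t_M\le1$ takes at most $n$ distinct values.
\end{definition}

\begin{theorem}\label{thm:approx}
Let $\eta\in(0,1/2)$. There is a list $\mathcal G$ of $(e^\kappa/\eta)^{O(1)}$ integer matrices of size $M^p\times d^p$, with entries at most $(d(p+J+1))^p$ in absolute value, such that the following holds. For every sorted $V$ there is a matrix $\widetilde F$ with
\[
\|\widetilde F-V\tp\|\le\eta\qquad\text{and}\qquad\widetilde FR\tp\in\operatorname{span}\mathcal G\quad\text{for all }R\in\R^{d\times d}.
\]
\end{theorem}

We first write $V$ as a template plus small corrections at finer and finer scales. For a partition $\mathcal P_0$ of $[M]$ into dyadic intervals, let $\mathcal P_j$ arise from $\mathcal P_{j-1}$ by halving every interval that is not a singleton. Then $|\mathcal P_j|\le2^j|\mathcal P_0|$, and $\mathcal P_J$ consists of singletons.

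\begin{lemma}[Templates]\label{lem:template}
There is a set of $e^{O(\kappa)}$ pairs $(\mathcal P_0,B)$, called templates, with $|\mathcal P_0|=O(\kappa)$ and $B\in\{-p,\dots,p\}^{M\times d}$, such that every sorted $V$ can be written as
\[
V=\beta B+\sum_{j=0}^JE_j,\qquad\|E_j\|_F=O\big(\sqrt{\kappa/p}\big)\cdot2^{-j/(2D)},
\]
for some template and some $\beta>0$. Here the rows of $E_j$ are constant on each interval of $\mathcal P_j$.
\end{lemma}
\begin{proof}
\emph{The partition.} For a dyadic interval $I\subseteq[M]$ put $v(I)=t_{\max I}-t_{\min I}$. These numbers sum to at most $1$ over disjoint intervals. Call $I$ heavy if
\[
\frac{|I|}M\,v(I)^{2/D}>\frac1p .
\]
The parent of a heavy interval is heavy, and no singleton is heavy. Let $\mathcal P_0$ consist of the maximal intervals that are not heavy. They are the leaves of a binary tree whose internal nodes are the heavy intervals.

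A heavy interval of length $M2^{-k}$ has $v(I)>(2^k/p)^{D/2}$, and it contains one of the fewer than $n$ jumps of the sequence $t$. By \eqref{eq:kappa}, the number of heavy intervals at depth $k$ is at most
\[
\min\big\{2^k,\ n,\ m(m/2^k)^{D/2}\big\}.
\]
If $n\ge m$, use the first bound when $2^k\le m$ and the third otherwise. The total is $O(m)$. If $n<m$, use the first bound when $2^k\le n$ and the third when $2^k>m^3/n^2$. Each of these ranges contributes $O(n)$. At most $1+3\log_2(m/n)$ depths remain, and each contributes at most $n$. In both cases $|\mathcal P_0|=O(\kappa)$. There are $e^{O(\kappa)}$ binary trees of this size.

\emph{The corrections.} Let $V^{(j)}$ be obtained from $V$ by replacing each row with the first row of its interval in $\mathcal P_j$. Then $V^{(J)}=V$, and \eqref{eq:curve} gives
\[
\|V-V^{(j)}\|_F^2\le O(1)\sum_{I\in\mathcal P_j}\frac{|I|}M\,v(I)^{2/D}.
\]
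Consider the terms inside one $I_0\in\mathcal P_0$. They vanish if $v(I_0)=0$ or $|I_0|\le2^j$. Otherwise there are $2^j$ of them, and the ratios $s_I=v(I)/v(I_0)$ sum to at most $1$. Since $I_0$ is not heavy, these terms add up to at most
\[
\frac1p\cdot2^{-j}\sum_Is_I^{2/D}\le\frac1p\cdot2^{-j}\sum_Is_I^{1/D}\le\frac{2^{-j/D}}p,
\]
where the last step is Jensen's inequality. Thus $\|V-V^{(j)}\|_F^2=O(\kappa/p)2^{-j/D}$. For $j\ge1$ we take $E_j=V^{(j)}-V^{(j-1)}$.

\emph{The matrix $B$.} Let $K=\lceil(p/(2\kappa))^{D/2}\rceil$. For $I\in\mathcal P_0$, round $t_{\min I}$ down to a multiple $\tau_I$ of $1/K$. Let every row of $B$ in $I$ be $p\gamma(\tau_I)$ with its entries rounded to the nearest integers. Put $\beta=\sqrt{r/M}/p$ and $E_0=V^{(0)}-\beta B$. Then $\|E_0\|_F=O(K^{-1/D}+1/p)=O(\sqrt{\kappa/p})$.

It remains to count the matrices $B$ for a given $\mathcal P_0$. The sequence $(\tau_I)$ is nondecreasing. So it is determined by the places where it increases, for which there are at most $2^{|\mathcal P_0|}$ choices, and by its set of at most $n$ values. If $n\ge m$, then \eqref{eq:kappa} gives $K\le m+1$, and there are at most $2^{K+1}=e^{O(\kappa)}$ sets of values. If $n<m$, then \eqref{eq:kappa} gives $K\le1+n(m/n)^{D/2+1}$, and there are at most $(e(K+1+n)/n)^n=e^{O(\kappa)}$ sets.
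\end{proof}

A perturbation $\Delta$ can raise the norm of $V$ by $\|\Delta\|$. The next lemma reduces this to order $\|\Delta\|^2$ by multiplying on the right by a $d\times d$ matrix.

\begin{lemma}[First-order cancellation]\label{lem:cancel}
Let $V\in\R^{M\times d}$ have $\|V\|^2\le1+1/p$, and let $\Delta\in\mathbb C^{M\times d}$. Then
\[
\|(V+\Delta)(\Id-V^\top\Delta)\|\le1+1/p+3\|\Delta\|^2.
\]
\end{lemma}
\begin{proof}
We have
\[
(V+\Delta)(\Id-V^\top\Delta)=\begin{bmatrix}V&\Id-VV^\top\end{bmatrix}\begin{bmatrix}\Id\\ \Delta\end{bmatrix}-\Delta V^\top\Delta .
\]
The squared singular values of the first block matrix are $s+(1-s)^2=1+s(s-1)$, where $s\in[0,1+1/p]$ ranges over the eigenvalues of $VV^\top$. So its norm is at most $\sqrt{1+2/p}\le1+1/p$. The second block matrix has norm at most $1+\|\Delta\|^2/2$, and the last term has norm at most $2\|\Delta\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
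Let $L=O(\kappa+\ln(1/\eta))$ be an integer to be fixed below.

\emph{The list.} For each template $(\mathcal P_0,B)$, introduce a vector $\xi_{j,I}$ of $d$ variables for every $0\le j\le J$ and $I\in\mathcal P_j$, and a $d\times d$ matrix $G$ of variables. Give the variables in $\xi_{j,I}$ weight $j+1$, and those in $G$ weight $0$. The weight of a monomial is the sum of the weights of its variables, with multiplicity. With $\mathbf 1_I$ the indicator vector of $I$, consider the matrix polynomial
\begin{equation}\label{eq:formal}
\Big(\Big(B+\sum_{j=0}^J\sum_{I\in\mathcal P_j}\mathbf 1_I\,\xi_{j,I}^\top\Big)G\Big)^{\otimes p}.
\end{equation}
Put into $\mathcal G$ the coefficient matrix of every monomial of weight at most $L$. In each entry of one factor of \eqref{eq:formal}, the coefficients are integers whose absolute values sum to at most $d(p+J+1)$. This gives the bound on the entries.

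The number of monomials in the $\xi$'s of weight at most $L$ is at most
\[
4^L\sum_{\text{monomials}}4^{-\text{weight}}
=4^L\prod_{j=0}^J(1-4^{-j-1})^{-d|\mathcal P_j|}
\le4^L\exp\Big(2d|\mathcal P_0|\sum_{j\ge0}2^j4^{-j-1}\Big)=4^Le^{O(\kappa)}.
\]
At most $(p+1)^{d^2}=e^{O(\kappa)}$ monomials in $G$ occur. Hence $|\mathcal G|\le4^Le^{O(\kappa)}=(e^\kappa/\eta)^{O(1)}$.

\emph{The approximation.} Decompose $V$ by Lemma~\ref{lem:template}. For $z\in\mathbb C$ define
\[
\Delta(z)=\sum_{j=0}^J(z^{j+1}-1)E_j,\qquad
F(z)=\Big(\big(V+\Delta(z)\big)\big(\Id-V^\top\Delta(z)\big)\Big)^{\otimes p}=\sum_{k\ge0}F_kz^k .
\]
This is a polynomial with real matrix coefficients, and $F(1)=V\tp$. Let $\rho=2^{1/(4D)}$. On the circle $|z|=\rho$,
\[
\|\Delta(z)\|\le O\big(\sqrt{\kappa/p}\big)\sum_{j\ge0}2\rho^{j+1}\rho^{-2j}=O\big(\sqrt{\kappa/p}\big).
\]
Lemma~\ref{lem:cancel} gives $\|F(z)\|\le(1+O(\kappa/p))^p\le e^{O(\kappa)}$ there. By Cauchy's estimate, $\|F_k\|\le e^{O(\kappa)}\rho^{-k}$. So $\widetilde F=\sum_{k\le L}F_k$ is within $\eta$ of $V\tp$, for some $L=O(\kappa+\ln(1/\eta))$ that does not depend on $V$.

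\emph{Membership in the span.} Note that $V+\Delta(z)=\beta B+\sum_jz^{j+1}E_j$. Therefore $F(z)R\tp$ is obtained from \eqref{eq:formal} by the substitution
\[
\xi_{j,I}=z^{j+1}\beta^{-1}\cdot(\text{the row of $E_j$ on $I$}),\qquad G=\beta\big(\Id-V^\top\Delta(z)\big)R .
\]
Each monomial becomes a scalar polynomial in $z$, and those of weight above $L$ become multiples of $z^{L+1}$. Hence $F_kR\tp\in\operatorname{span}\mathcal G$ for every $k\le L$.
\end{proof}

\section{\texorpdfstring{$\ell_2$}{L2} Sampler Upper Bound for Tensor Powers}\label{sec:upper}

We now reduce an arbitrary streamed matrix to a sorted one. The reduction whitens $A$, samples $M$ rows by their leverage scores, and orders them along $\gamma$.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\delta\in(0,1/2)$ there is a $\delta$-sampler that uses $(e^\kappa/\delta)^{\poly(d)}\polylog(nW)$ bits, including its random seeds. Its state is a linear sketch of $A$ and $x$.
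\end{theorem}

Let $C$ be a sufficiently large polynomial in $d$. Put $\eta=\delta/(Cp)$, and let $M$ be the least power of two above $Cp/\eta^3$. Let $\mathcal G$ be the list from Theorem~\ref{thm:approx}. Algorithm~\ref{alg:main} uses the following independent random matrices:
\begin{itemize}
\item $S$, with $s=\lceil8d^2/\eta^3\rceil$ rows, $n$ columns and four-wise independent sign entries;
\item $\Phi_1,\dots,\Phi_M$, from Lemma~\ref{lem:row} with $n$ columns and error $\eta/M$;
\item $\Phi$, from Lemma~\ref{lem:row} with $M^p$ columns and error $\eta$.
\end{itemize}

\begin{algorithm}[!htb]
\caption{$\ell_2$ sampler for $A\tp x$. If a step is undefined, return an arbitrary index.}\label{alg:main}
\begin{algorithmic}[1]
\State During the stream, maintain $SA$, all $\Phi_\omega A$, and $\Phi\Gamma x$ for every $\Gamma\in\mathcal G$
\State At a query, let $R=((SA)^\top SA/s)^{1/2}$ and $r=\operatorname{rank}R$; write $U=AR^+$, with $R^+$ the pseudoinverse
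\State For each $\omega\in[M]$, decode $\Phi_\omega U=(\Phi_\omega A)R^+$ into an index $i_\omega$ and a unit vector $v_\omega$
\State Whenever an index is repeated, reuse the vector from its first occurrence
\State Reorder the pairs $(i_\omega,v_\omega)$ by $\min\gamma^{-1}(v_\omega)$, and let $V$ have rows $\sqrt{r/M}\,v_\omega$
\State Take $\widetilde F$ from Theorem~\ref{thm:approx} and write $\widetilde FR\tp=\sum_{\Gamma}c_\Gamma\Gamma$
\State Decode $\sum_\Gamma c_\Gamma\Phi\Gamma x=\Phi\widetilde FR\tp x$ into an index $(\omega_1,\dots,\omega_p)\in[M]^p$
\State Return $(i_{\omega_1},\dots,i_{\omega_p})$
\end{algorithmic}
\end{algorithm}

The following lemma shows that $M$ rows can stand in for all $n$.

\begin{lemma}[Subsampling]\label{lem:sub}
Let $\Pi$ be an orthogonal projector on $\R^d$, let $\|U^\top U-\Pi\|\le\eta$, and let $w$ be a unit vector with $\Pi\tp w=w$. Draw $i_1,\dots,i_M$ independently from $\pi_i=\|U_i\|^2/\|U\|_F^2$, and let $\overline V$ have rows $U_{i_\omega}/\sqrt{M\pi_{i_\omega}}$. Then $\|\overline V^\top\overline V-\Pi\|\le2\eta$ with probability $1-\eta$. Moreover, if $(\omega_1,\dots,\omega_p)$ is drawn from $\mu_{\overline V\tp w}$, then the overall law of $(i_{\omega_1},\dots,i_{\omega_p})$ is within $O(p\eta)$ of $\mu_{U\tp w}$.
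\end{lemma}
\begin{proof}
The matrix $\overline V^\top\overline V$ is an average of $M$ independent matrices with mean $U^\top U$ and entries bounded by $\|U\|_F^2\le2d$. Let $\mathcal E$ be the event $\|\overline V^\top\overline V-U^\top U\|\le\eta$. Hoeffding's inequality, applied to each entry, gives
\[
\Pr[\neg\mathcal E]\le2d^2\exp\big(-M\eta^2/(8d^4)\big)\le\eta(2d)^{-p}.
\]
Let $y=U\tp w$. For $\mathbf j\in[n]^p$, let $\lambda_{\mathbf j}$ be the sum of the squared entries of $\overline V\tp w$ over the tuples $(\omega_1,\dots,\omega_p)$ that map to $\mathbf j$. A fixed tuple of distinct $\omega$'s maps to $\mathbf j$ with probability $\prod_h\pi_{j_h}$, and its squared entry is then $y_{\mathbf j}^2/(M^p\prod_h\pi_{j_h})$. Hence $\E\lambda_{\mathbf j}\ge(1-p^2/M)y_{\mathbf j}^2$.

The sum $\sum_{\mathbf j}\lambda_{\mathbf j}=w^\top(\overline V^\top\overline V)\tp w$ never exceeds $\|\overline V\|_F^{2p}\le(2d)^p$. By \eqref{eq:perturb} it equals $1\pm O(p\eta)$ on $\mathcal E$, and likewise $\|y\|^2=1\pm O(p\eta)$. So $\mathbf j$ is returned with probability at least
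\[
\frac{\E[\lambda_{\mathbf j}\mathbf 1_{\mathcal E}]}{1+O(p\eta)}\ge(1-O(p\eta))\,\mu_y(\mathbf j)-\E[\lambda_{\mathbf j}\mathbf 1_{\neg\mathcal E}].
\]
The subtracted terms sum over $\mathbf j$ to at most $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let the columns of $Q$ be an orthonormal basis of the column space of $A$. Four-wise independence gives $\E\|Q^\top S^\top SQ/s-\Id\|_F^2\le2d^2/s$. So with probability $1-\eta$ this norm is at most $\eta/2$, and then $\|Av\|^2=(1\pm\eta)\|Rv\|^2$ for all $v$. Fix such an $S$. The matrices $A$ and $R$ have the same kernel, so with $\Pi=RR^+$ we get $A=UR$ and $\|U^\top U-\Pi\|\le\eta$. The vector $w=R\tp x$ satisfies $\Pi\tp w=w$ and $U\tp w=A\tp x\neq0$. All distributions below are invariant under scaling, so we may assume $\|w\|=1$.

Couple the outputs of the $M$ row samplers with the exact samples of Lemma~\ref{lem:sub}, and reorder the rows of $\overline V$ along with those of $V$. Reordering does not change the induced law on $[n]^p$. With probability $1-2\eta$, all couplings succeed and $\|\overline V^\top\overline V-\Pi\|\le2\eta$. Since $\|U\|_F^2=(1\pm\eta)r$, we then have $\|V-\overline V\|_F=O(\eta)$. In particular $\|V\|^2\le1+O(\eta)\le1+1/p$. Line 4 leaves at most $n$ distinct rows, so $V$ is sorted. Theorem~\ref{thm:approx} and \eqref{eq:perturb} give
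\[
\|\widetilde Fw-\overline V\tp w\|=O(p\eta),\qquad\|\overline V\tp w\|=1\pm O(p\eta).
\]
The vector $\widetilde Fw$ is independent of $\Phi$. By Lemma~\ref{lem:row} and \eqref{eq:perturb}, line 7 samples from $\mu_{\overline V\tp w}$ up to error $O(p\eta)$. By Lemma~\ref{lem:sub}, the total error is $O(p\eta)\le\delta$.

The seeds and the sketches of $A$ take $\poly(d,p,1/\delta,\log(nW))$ bits. So does each vector $\Phi\Gamma x$, because $\log M^p$ and the entry lengths of $\Phi$ and $\Gamma$ are $\poly(d,p,1/\delta)$. There are $(e^\kappa/\eta)^{O(1)}$ such vectors, and $p\le e^{3\kappa}$ by \eqref{eq:kappa}.
\end{proof}

The long list $\mathcal G$ is needed only for sampling, and only in one pass.

\begin{theorem}\label{thm:easy}
For fixed $d$, each of the following takes $\poly(p,1/\delta,\log(nW))$ bits: estimating $\|A\tp x\|$ within a factor $1\pm\delta$ with probability $1-\delta$ in one pass, and sampling with error $\delta$ in two passes.
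\end{theorem}
\begin{proof}
By the proof above, $\|A\tp x\|=(1\pm O(p\eta))\|R\tp x\|$ with probability $1-\eta$. The polynomial $G\tp$ has at most $(p+1)^{d^2}$ coefficient matrices $\Gamma$, all with entries in $\{0,1\}$, and $R\tp$ lies in their span. Apply the same AMS sketch to every $\Gamma x$, and combine the results into a sketch of $R\tp x$. With two passes, the first determines $V$ and $R$. The second maintains $\Phi(VR)\tp x$ directly, after rounding $VR$ to $\poly(p,1/\delta,\log(nW))$ bits. This precision suffices because $\|A\tp x\|\ge1$.
\end{proof}

\section{\texorpdfstring{$\ell_2$}{L2} Sampler Lower Bound for Tensor Powers}\label{sec:lower}

In this section all constants are absolute.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $c>0$ such that, for $W\ge10^4pd$, every $\frac13$-sampler uses at least
\begin{enumerate}
\item $c\,e^{c\kappa/d}$ bits for all $n\ge d\ge2$, and $c\,e^{cm}$ bits if $n\ge d\lceil m\rceil$;
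\item $c\,d^{p/12}$ bits if $p\le e^{\sqrt d}$ and $n\ge pd^2$.
\end{enumerate}
This holds even if random bits are free and all of $x$ arrives before all of $A$.
\end{theorem}

The second part says that storing $x$ is optimal, up to a constant in the exponent, until $p$ is very large in terms of $d$. We start with two packing statements.

\begin{lemma}[Packings]\label{lem:pack}
\begin{enumerate}
\item For every $K\ge1$ there are $K$ orthogonal $d\times d$ matrices such that rows $u,v$ of different matrices satisfy $|\langle u,v\rangle|\le\chi$, where $\chi^2=1-(d^2K)^{-2/D}$.
\item If $0<\alpha<1$ and $\alpha Q\ge e$, there are at least $(\alpha Q/e)^{\alpha k}$ words in $[Q]^k$ of which any two agree in at most $\alpha k$ positions.
\end{enumerate}
\end{lemma}
\begin{proof}
For a fixed unit vector $v$ and a uniform unit vector $u$, the variable $1-\langle u,v\rangle^2$ has density proportional to $s^{D/2-1}(1-s)^{-1/2}$ on $[0,1]$. The last factor increases, so $\Pr[1-\langle u,v\rangle^2\le s]\le s^{D/2}$. Thus $|\langle u,v\rangle|>\chi$ with probability at most $1/(d^2K)$. While fewer than $K$ matrices have been chosen, a Haar random orthogonal matrix is compatible with all of them with positive probability.

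The second part is the Gilbert--Varshamov argument. With $a=\lfloor\alpha k\rfloor+1$, each chosen word excludes at most $\binom kaQ^{k-a}\le Q^k(e/(\alpha Q))^{\alpha k}$ words.
\end{proof}

We also use the following consequence of Gaussian concentration.

\begin{theorem}[see {\cite[Sections 2.5 and 5.4]{BLM13}}]\label{thm:gauss}
Let $g\sim N(0,\Id_N)$, and let $f_1,\dots,f_q$ be $\lambda$-Lipschitz functions with $\E f_i(g)=a$ for all $i$. Then $\E\max_if_i(g)\le a+\lambda\sqrt{2\ln q}$.
\end{theorem}

\begin{lemma}\label{lem:lower}
Let $n\ge kd$, $d^p\ge10^5$, $W\ge10^4pd$ and $e/Q\le\alpha<1$. Let $\chi$ be as in Lemma~\ref{lem:pack} with $K=kQ$. If an integer $T\ge1$ satisfies
\begin{equation}\label{eq:T}
T\le(\alpha Q/e)^{\alpha k},\qquad T\chi^{p/2}\le1,\qquad T(4\alpha)^{p/2}\le10^{-3},
\end{equation}
then every $\frac13$-sampler uses at least $10^{-4}T$ bits.
\end{lemma}
\begin{proof}
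\emph{The hard matrices.} Index the orthogonal matrices of Lemma~\ref{lem:pack} as $O_{a,b}$ with $a\in[k]$ and $b\in[Q]$, and take codewords $b^1,\dots,b^T\in[Q]^k$. Let $A_t\in\R^{kd\times d}$ be the vertical stack of the blocks $O_{a,b^t_a}$ for $a\in[k]$. Then $A_t/\sqrt k$ has orthonormal columns. Put $N=d^p$. The rows of $A_t\tp$ are divided into groups indexed by $\mathbf a\in[k]^p$, and each group is an orthonormal basis of $\R^N$. So for every $x\ne0$, the group of an exact sample is uniform.

Call $\mathbf a$, and the rows in its group, typical for $t$ if for every $t'\ne t$ at least $p/2$ positions $h$ have $b^t_{a_h}\ne b^{t'}_{a_h}$. A uniform $\mathbf a$ is not typical with probability at most $T2^p\alpha^{p/2}\le10^{-3}$. At each such position, the row takes its factor from a block that does not occur in $A_{t'}$. Hence a typical row $u$ of $A_t\tp$ and any row $u'$ of $A_{t'}\tp$ satisfy
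\begin{equation}\label{eq:orth}
|\langle u,u'\rangle|\le\chi^{p/2}\le1/T .
\end{equation}

\emph{The protocol.} Suppose that a $\frac13$-sampler uses $s$ bits. Alice receives $g\sim N(0,\Id_N)$, and Bob receives an independent uniform $t\in[T]$. Except with probability $10^{-3}$, we have $\|g\|\ge\sqrt N/2$ and $\|g\|_\infty\le3\sqrt{\ln N}$. In that case Alice streams $10^3g$ rounded to integers; otherwise she streams a standard basis vector. She sends the memory state to Bob. He streams $10^3pd\,A_t$, rounded to integers and padded with zero rows, and asks for a sample. If the answer indexes a typical row of $A_t\tp$, he outputs this row $u$. Otherwise he outputs a fixed typical row.

All streamed entries lie in $[-W,W]$. After rescaling, Alice's rounding has relative error at most $10^{-3}$, and Bob's changes $A_t/\sqrt k$ by at most $1/(2000p)$ in norm. By \eqref{eq:perturb}, each moves the target distribution by at most $0.002$. Bob's last step cannot increase the distance between two distributions, and it moves the exact distribution by at most $10^{-3}$. So on average over $g$ and $t$, the law of $u$ is within $0.35$ of an exact $\ell_2$ sample from $A_t\tp g$.

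\emph{Samples have a high score.} Let $\psi(\theta)=-\cos(\sqrt2\,\theta)$, and give Bob the score $\psi(\langle u,g\rangle)$. For a standard normal $\theta$,
\[
\E\psi(\theta)=-1/e,\qquad\E\theta^2\psi(\theta)=1/e .
\]
Within one group, the inner products of the rows with $g$ are independent standard normals $\theta_1,\dots,\theta_N$. An exact sample from that group has expected score $\sum_i\theta_i^2\psi(\theta_i)/\sum_i\theta_i^2$. This differs from $\frac1N\sum_i\theta_i^2\psi(\theta_i)$ by at most $|1-\frac1N\sum_i\theta_i^2|$, whose mean is at most $\sqrt{2/N}$. Since $|\psi|\le1$,
\begin{equation}\label{eq:score}
\E\psi(\langle u,g\rangle)\ge\frac1e-\sqrt{\frac2N}-2\cdot0.35\ge-\frac1e+0.03 .
\end{equation}

\emph{Short messages have a low score.} Fix all coins of the sampler so that \eqref{eq:score} still holds. Each message $\sigma$ now determines typical rows $u_{\sigma,1},\dots,u_{\sigma,T}$, one for each input of Bob. Define
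\[
f_\sigma(g)=\frac1T\sum_{t=1}^T\psi(\langle u_{\sigma,t},g\rangle).
\]
The rows are unit vectors, so $\E f_\sigma(g)=-1/e$. By \eqref{eq:orth}, their Gram matrix has norm at most $2$. Since $|\psi'|\le\sqrt2$, we get $\|\nabla f_\sigma\|\le\frac1T\cdot\sqrt2\cdot\sqrt{2T}=2/\sqrt T$. The expected score is at most $\E\max_\sigma f_\sigma(g)$, and there are at most $2^s$ messages. Theorem~\ref{thm:gauss} and \eqref{eq:score} give $0.03\le2\sqrt{2s\ln2/T}$. Hence $s\ge10^{-4}T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first part we may assume $p\ge40$, by decreasing $c$. Take
\[
\alpha=\frac18,\qquad k=\min\{\lfloor n/d\rfloor,\lceil m\rceil\},\qquad Q=\lceil8e(1+m/k)\rceil,\qquad\kappa'=k\ln(1+m/k).
\]
Then $\kappa'\le m\le p$ and $K=kQ\le68m$. Using $d^{4/D}\le16$ and $pm^{-2/D}=m$,
\[
(\alpha Q/e)^{\alpha k}\ge e^{\kappa'/8},\qquad
\chi^{p/2}\le\exp\Big(-\frac p4(d^2K)^{-2/D}\Big)\le\exp\Big(-\frac m{64\cdot68^2}\Big),\qquad
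(4\alpha)^{p/2}=2^{-p/2}.
\]
So $T=\lfloor\exp(\kappa'/(64\cdot68^2))\rfloor$ satisfies \eqref{eq:T}. If $k=\lceil m\rceil$, then $\kappa'\ge m\ln2\ge\kappa\ln2$. Otherwise $n/(2d)\le k\le n$, and so $\kappa'\ge\kappa/(2d)$. Lemma~\ref{lem:lower} gives both bounds.

For the second part we may assume that $d$ is large. Take $\alpha=1/d$, $k=pd$ and $Q=3d^2$. Then $(\alpha Q/e)^{\alpha k}\ge d^p$ and $\chi^2\le2\ln(3pd^5)/(d-1)\le d^{-1/3}$. So $T=\lfloor d^{p/12}\rfloor$ satisfies \eqref{eq:T}.
\end{proof}

\section{The Complex Version}\label{sec:complex}

The dimension $d$ enters the exponent $m$ only through the dimension $D$ of the set of row directions. For complex rows this dimension is $2d-2$.

\begin{theorem}\label{thm:complex}
Let $A$ and $x$ have Gaussian integer entries, and define $\kappa$ with $m=p^{(d-1)/d}$. Then Theorem~\ref{thm:upper} holds, and the first part of Theorem~\ref{thm:lower} holds for $\frac17$-samplers.
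\end{theorem}
\begin{proof}
Put $D=2d-2$, so that again $m=p^{D/(D+2)}$.

For the upper bound, apply Lemma~\ref{lem:row} to real and imaginary parts as separate columns. Before sorting, multiply each $v_\omega$ by a phase that makes its first coordinate real. In the analysis, give the corresponding row of $\overline V$ the same phase. This changes no sampling probability, and it puts $v_\omega$ on a real sphere of dimension $D$. The rest of Sections~\ref{sec:approx} and~\ref{sec:upper} applies with adjoints in place of transposes, complex spans, and templates with Gaussian integer entries. In particular $F(z)$ remains a polynomial, because only the fixed matrix $V$ is conjugated.

For the lower bound, use Haar random unitary matrices in Lemma~\ref{lem:pack}. Now $\Pr[1-|\langle u,v\rangle|^2\le s]=s^{D/2}$ exactly. Let $g$ have independent standard normal real and imaginary parts, and score a row by $\psi$ of the real part of its product with $g$. A fixed row still has expected score $-1/e$, and $f_\sigma$ has the same Lipschitz bound. With $\theta,\theta'$ independent standard normals, an exact sample has expected score within $\sqrt{2/N}$ of $\frac12\E(\theta^2+\theta'^2)\psi(\theta)=0$. The rounding errors grow by at most a factor $\sqrt2$, so Bob's total error is at most $0.16$. His expected score is at least $-0.325\ge-1/e+0.03$, which is \eqref{eq:score}.
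\end{proof}

Every finite generalized measurement (POVM) on $\mathbb C^d$ can be refined into rank-one elements, which correspond to the rows of a matrix $A$ with orthonormal columns. Conversely, the matrices $A_t/\sqrt k$ in the lower bound are of this form. Suppose that one party knows a state of $p$ qudits, and another will choose a POVM and apply it to each qudit. For fixed $d$, simulating the outcomes with error $\frac17$ takes $\exp(\Theta(p^{1-1/d}))$ bits of one-way communication. There is no dependence on the number of outcomes, since only the sketch of the rounded state is sent. For qubits the cost is $\exp(\Theta(\sqrt p))$, compared with $\Omega(2^p)$ for unrestricted measurements \cite{Mon19}.

\section{Conclusions}

For fixed $d$, we determined the space needed to sample from $A\tp x$ up to a constant in the exponent and a polylogarithmic factor, for every number of rows. As $A$ goes from square to tall, the dependence on $p$ goes from polynomial to $\exp(\Theta(p^{(d-1)/(d+1)}))$. For growing $d$, the exponents in our two bounds differ by a factor $\poly(d)$.

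Our results concern the memory retained between updates. We have not bounded the time or scratch space of an update or a query, and a direct implementation takes time at least exponential in $p$. It would be interesting to know whether stretched-exponential time is possible too. Our error is measured in total variation, so the lower bound applies to samplers with small relative error on every coordinate, but the upper bound does not give that stronger guarantee. Its cost remains open, as does the exponent for sampling in proportion to $|y_i|^q$ with $q\ne2$.

\end{document}
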